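# Exact Network Size from a Constant Number of Random Bits per Node: Upper and Lower Bounds on the Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how reliably anonymous nodes can compute the exact size $n$ of their network when each node draws only one uniform value from $\{1,\dots,q\}$, with $q\ge2$ fixed. The network is static, synchronous and strongly connected. Each node knows its out-degree and a bound on the diameter, and receives its messages as a multiset. We give one terminating algorithm, with logarithmic-size messages and no leader, and prove lower bounds for all algorithms.

If nodes can address their out-neighbors separately, the error probability is at most $(n-1)q^{-n/2}$, which is asymptotically optimal along the powers of two. In undirected broadcast networks, where leader election is impossible with this much randomness, one coin flip per node gives the exact size with error $O(n^{-1/700})$. For $q\ge3$ the error is at most $n^{-(q-1)/2+o(1)}$, and this exponent is optimal. In directed broadcast networks no fixed $q$ makes the error vanish, and $\log_2\log_2(1/\varepsilon)+O(1)$ random bits per node are necessary and sufficient for limiting error $\varepsilon$.

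## I. Introduction

Many distributed algorithms take the size or the average degree of the network as a parameter. Rikos, Charalambous, Hadjicostis and Johansson [1] compute both in finite time with quantized messages, given a bound on the diameter. For the size, they first elect a leader by comparing a preset number of bounded random integers. If these parameters are held fixed, the election ends in a tie with probability tending to one as the network grows. This raises the question of what a preset amount of randomness can achieve, with or without a leader.

Some error is unavoidable, because a network can behave like a smaller network that it covers [2], [3]. Leaderless randomized methods for the size appear in [4], [5]. The closest to ours is that of Varagnolo, Pillonetto and Schenato [4]. They average $b$ Bernoulli variables per node and output the least common multiple of the denominators. The error decays exponentially in $b$, but for fair bits and even $n$ it is at least $2^{-b}$, however large the network is. Kowalski, Krysta and Kutten [6] showed that one random bit per node suffices for leader election when links carry port numbers. Without port numbers no such result can hold (Remark 1). We know of no earlier method that computes the size of every undirected broadcast network with vanishing error from a bounded number of random bits per node.

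**Main Contributions.** Each node draws one of $q$ equally likely values, so $b$ fair bits correspond to $q=2^b$. We prove the following bounds on the error probability, for fixed $q$ and large $n$. The lower bounds hold along infinite sequences of sizes; Theorem 3 states them precisely.

| Communication | Algorithm 1 | Every algorithm |
|---|---|---|
| Unicast digraphs (as in [1]) | $(n-1)q^{-n/2}$ | $(1-o(1))\,nq^{-n/2}$ |
| Undirected broadcast, $q\ge3$ | $n^{-(q-1)/2+o(1)}$ | $\Omega(n^{-(q-1)/2})$ |
| Undirected broadcast, $q=2$ | $O(n^{-1/700})$ | $\Omega(n^{-1/2})$ |
| Directed broadcast | $4\cdot2^{-q}+o(1)$ | $2^{-q}/(1+q^4)-o(1)$ |

- In undirected broadcast networks, counting needs less randomness than leader election. One bit per node suffices for the first task, and no constant number suffices for the second.
- For directed broadcast, the limiting error is doubly exponentially small in the number of bits, compared with singly exponential in [4]. A pair of networks of diameter at most five shows that this dependence is optimal.
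- In the model of [1], the sufficiency of one bit is in line with [6]. Our contribution there is the sharp error probability, attained on all digraphs in polynomial time.

The bounds for one bit in undirected networks do not match, and we leave that exponent open.

Our algorithm is assembled from known ideas. It refines the nodes into indistinguishable classes [7], [8] and recovers the relative class sizes from linear equations [9], [10]. The use of divisibility comes from [4]. The new work lies in the analysis on worst-case graphs and in the lower bounds.

## II. Notation and Preliminaries

**Graph-Theoretic Notions.** A *network* is a strongly connected digraph on a set $V$ of $n\ge2$ nodes, without loops or parallel edges. Its diameter is $D$ and its maximum out-degree is $\Delta$. Node $v$ has in-neighbor set $N^-(v)$ and out-degree $d^+(v)$. For $f:V\to\mathbb R$, let $(Af)(v)=\sum_{u\in N^-(v)}f(u)$. A network is *undirected* if the reverse of every edge is an edge. We then write $N(v)$ for $N^-(v)$, and $B_r(v)$ for the ball of radius $r$ around $v$. Asymptotic notation refers to $n\to\infty$, and its constants may depend on $q$.

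**Node Operation.** Nodes have no identifiers. They start together and run the same program in synchronous steps. In each step a node receives the multiset of messages sent to it, with no labels on the incoming links. Under *broadcast*, a node sends the same message to all out-neighbors. Under *unicast*, its outgoing links are numbered $1,\dots,d^+(v)$ arbitrarily and may carry different messages.

### A. Max-Consensus

If every node repeatedly replaces its value by the largest among its own and those of its in-neighbors, then all nodes hold the global maximum after $D$ steps.

### B. Anti-Concentration

Let $y_1,\dots,y_s$ be independent Bernoulli variables with parameter $\theta\in(0,1)$, and let $c_1,\dots,c_s$ be nonzero reals. The Kolmogorov–Rogozin inequality [11] gives, for $s\ge1$,

$$\sup_t\Pr\Big[\sum_i c_iy_i=t\Big]\le C_\theta\,s^{-1/2}.\tag{1}$$

For $\theta=1/2$, Erdős [12] bounds the left side by

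$$\binom{s}{\lfloor s/2\rfloor}2^{-s}\le(1+s)^{-1/2}.\tag{2}$$

## III. Problem Formulation

**Assumption 1.** Each node knows its out-degree, and all nodes know the same bound $D'\ge D$.

**Assumption 2.** Each node $v$ initially draws an independent uniform value $x_v\in\{1,\dots,q\}$. The rest of the execution is deterministic.

We call an algorithm that operates under these assumptions a *$q$-algorithm*. Its task is the following.

**P.** Every node outputs $n$ and stops.

For a given algorithm and communication model, $e(n)$ denotes the supremum of the probability that **P** fails, over all $n$-node networks of the model and all $D'\ge D$.

**Remark 1.** Under broadcast on the complete graph, nodes with equal values always have equal states. A unique leader must therefore hold a value that no other node drew. Such a value exists with probability at most $n(1-1/q)^{n-1}$, which tends to zero.

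## IV. Distributed Network Size Computation without a Leader

The nodes maintain a numbered partition of $V$ into *classes*, and each node knows the number of its class.

**Splitting.** Suppose that each node $v$ holds an integer $f(v)\ge0$. In $\mathrm{Split}(f)$, the nodes list all distinct pairs (class number, $f(v)$) in decreasing lexicographic order, using one max-consensus of $D'$ steps per pair. A node whose pair has been listed contributes a dummy value below all pairs. The listing ends when the dummy value wins. Nodes with the same pair form a new class, and all nodes store the list.

**Algorithm 1: Size and Average Degree Computation**

*Initialization.* Start from the partition $\{V\}$. Run $\mathrm{Split}(x)$ and $\mathrm{Split}(d^+)$. Put all classes in a queue. Each node remembers which queued sets contain it.

*Iteration.* While the queue is not empty:

1. Remove its first set $C$. Each node tells its out-neighbors whether it belongs to $C$.
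2. Run $\mathrm{Split}(f)$ with $f(v)=|N^-(v)\cap C|$.
3. Under unicast only, for $t=1,\dots,\Delta$, run $\mathrm{Split}(f_t)$. Here $f_t(v)$ is the number of nodes of $C$ whose link $t$ ends at $v$, which $v$ learns in one step.
4. Append each current class that has never been in the queue.

*Output.* Let $C_1,\dots,C_\ell$ be the final classes. Let $d_j$ be the out-degree of the nodes of $C_j$, and let $a_{ij}=|N^-(v)\cap C_j|$ for $v\in C_i$. Find the positive integers $r_1,\dots,r_\ell$ with greatest common divisor one such that

$$d_jr_j=\sum_i a_{ij}r_i\qquad(1\le j\le\ell).\tag{3}$$

Output the average degree $\sum_jd_jr_j/\sum_jr_j$ and the size

$$\hat n=\Big(\max_{i,j}\lceil a_{ij}/r_j\rceil\Big)\sum_jr_j.$$

The maximum is the least scaling of $r$ under which no node has more in-neighbors in a class than the class has members.

Let $g=\gcd(|C_1|,\dots,|C_\ell|)$. Call a set *visible* if it is a union of final classes. Then $g$ divides the size of every visible set, and in particular $n$.

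**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 uses messages of $O(\log(nq))$ bits. All nodes stop together, after $O(n^2D')$ steps under broadcast and $O(n^3D')$ steps under unicast. The average degree is always exact, and always $\hat n\le n$. Moreover, $\hat n=n$ if either*

*(i) $g=1$, or*

*(ii) some nonempty visible set is contained in $N^-(w)$ for some node $w$.*

*Proof.* See Appendix A.

**Theorem 2.** *Fix $q\ge2$. Under Assumptions 1 and 2, Algorithm 1 satisfies the following.*

*(a) Under unicast, $e(n)\le(n-1)q^{-n/2}$.*

*(b) Under broadcast on undirected networks, $e(n)\le n^{-(q-1)/2+o(1)}$ if $q\ge3$, and $e(n)=O(n^{-1/700})$ if $q=2$.*

*(c) Under broadcast on arbitrary networks, $\limsup_n e(n)\le2^{2-q}$.*

*Proof.* See Appendix B.

Part (b) uses both conditions of Theorem 1. If some degree is large, the nodes with the most extreme neighborhoods are likely to have a common neighbor, which gives (ii). If all degrees are small, the classes obey many independent divisibility constraints, which gives (i).

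## V. Lower Bounds on the Error Probability

An algorithm can be correct for one size by always announcing it. Each lower bound therefore compares two sizes.

**Theorem 3.** *Fix $q\ge2$. Every $q$-algorithm satisfies the following, with no restriction on time, memory or message length.*

*(a) Under unicast, for $n$ a power of two,*
$$e(n)\ge(1-e(n/2)-o(1))\,nq^{-n/2}.$$

*(b) Under broadcast on undirected networks, there is $c_q>0$ such that, for even $n\ge8$, if $e(n/2)\le1/2$ then $e(n)\ge c_qn^{-(q-1)/2}$.*

*(c) Under broadcast on arbitrary networks, for $n=6k+8$,*
$$e(n/2)+q^4e(n)\ge2^{-q}-o(1).$$

*Parts (b) and (c) hold already for $D'=5$.*

*Proof.* See Appendix C.

**Corollary 1.** *Under Assumption 1 and broadcast on arbitrary networks, the least number of fair bits per node that allows $\limsup_ne(n)\le\varepsilon$ is $\log_2\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*

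*Proof.* Put $q=2^b$. By Theorem 2(c), $q\ge\log_2(1/\varepsilon)+2$ suffices. By Theorem 3(c), $q+\log_2(1+q^4)\ge\log_2(1/\varepsilon)$ is necessary. ∎

## VI. Conclusions and Future Directions

With a fixed amount of randomness per node, the best error in computing the size is exponentially small under unicast, polynomially small under undirected broadcast, and bounded away from zero under directed broadcast.

For one bit under undirected broadcast, we conjecture that the optimal exponent is $1/2$. We have proved only that it lies between $1/700$ and $1/2$. It would also be useful to reduce the running time, which we did not optimize.

## Appendix A: Proof of Theorem 1

The queued sets are distinct and nonempty, and any two are nested or disjoint. Hence there are at most $2n-1$ iterations. A split takes at most $(n+1)D'$ steps, and an iteration has one split under broadcast and at most $n$ under unicast. Messages contain at most two integers of size $O(n+q)$. All nodes hold the same lists, so they stop together.

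Every final class has been processed from the queue. Thus $a_{ij}$ is well defined and can be read from the stored lists. It also follows that

$$\text{if } f \text{ is constant on each final class, then so is } Af.\tag{4}$$

Let $n_j=|C_j|$. Counting the edges that leave $C_j$ shows that $(n_j)$ solves (3). Let $(z_j)$ be any real solution, and put $\lambda=\max_jz_j/n_j$. Then $(\lambda n_j-z_j)$ is a nonnegative solution with a zero entry. By (3), a zero at $j$ forces a zero at every $i$ with $a_{ij}>0$. By strong connectivity, all entries vanish.

The solution is therefore unique up to scale, and $r_j=n_j/g$. This makes the average degree exact. Since $a_{ij}\le n_j=gr_j$, the maximum in the formula for $\hat n$ lies between $1$ and $g$. It equals $g$ under (i). Under (ii), some $a_{ij}$ equals $n_j$, so it again equals $g$. ∎

## Appendix B: Proof of Theorem 2

Write $X_c=\{v:x_v=c\}$. These sets are visible. We repeatedly use the fact that $n$ has at most $\log_2n$ prime divisors.

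### Part I. Unicast

Suppose that link $t$ of some node of $C_j$ ends in $C_i$. By step 3, every node of $C_i$ receives a link numbered $t$ from $C_j$. Each node has at most one such outgoing link, so $|C_i|\le|C_j|$. By strong connectivity, all classes have size $g$, and link $t$ maps $C_j$ bijectively onto $C_i$. Thus the same sequence of link numbers takes distinct nodes of one class to distinct nodes of one class.

Independently of $x$, fix a node $u$ and, for each $w$, a sequence of link numbers leading from $u$ to $w$. If $g\ge2$, some $u'\ne u$ lies in the class of $u$. Following the fixed sequences from $u'$ defines a map $\phi_{u'}:V\to V$. This map has no fixed point, and $x_{\phi_{u'}(w)}=x_w$ for all $w$.

The map depends only on $u'$ and the network. The graph with edges $\{w,\phi_{u'}(w)\}$ has at most $n/2$ components, so $x$ is constant on all of them with probability at most $q^{-n/2}$. A union bound over $u'$ proves (a).

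### Part II. Directed Broadcast

The claim is trivial for $q=2$, so let $q\ge3$. If $g\ge2$, some prime $p\mid n$ divides every $|X_c|$.

Reveal $X_1,\dots,X_{q-1}$ in turn. Given the earlier sets, $|X_c|$ is binomial with parameter $1/(q-c+1)$. It has at least $|X_q|$ trials, and $|X_q|\ge n/(2q)$ except with probability $e^{-\Omega(n)}$.

A unimodal distribution on the integers gives a residue class modulo $p$ probability at most $1/p$ plus its largest atom. Indeed, each of its superlevel sets is an interval, and an interval of $m$ integers has at most $m/p+1$ in the residue class. By (1),

$$\Pr[g\ge2]\le e^{-\Omega(n)}+\sum_{p\mid n}\big(p^{-1}+O(n^{-1/2})\big)^{q-1}\le\sum_pp^{1-q}+o(1).$$

Finally, $\sum_pp^{1-q}\le2^{3-q}\sum_pp^{-2}<2^{2-q}$. This proves (c).

### Part III. Undirected Broadcast with Large Maximum Degree

The isolation lemma [13] makes a maximum-weight set unique by using weights from a large range. With weights $0$ and $1$ uniqueness can fail, but a weaker conclusion holds. The proof counts edges of the cube, in the spirit of Kane's bound on average sensitivity [14].

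**Lemma 1.** *Let $F_1,\dots,F_m$ be sets of size $s\ge1$. Let $S$ contain each element of their union independently with probability $\theta\in(0,1/2]$. The probability that the sets maximizing $|F_i\cap S|$ have no common element is at most*
$$\frac{\sqrt{2\ln m}+1/2}{\theta\sqrt s}.$$

*Proof.* Let $Z(S)=\max_i|F_i\cap S|$. Let $I(S)$ and $J(S)$ be the intersection and the union of the maximizing sets. For $z\notin S$, the three statements

$$z\in J(S),\qquad Z(S\cup\{z\})=Z(S)+1,\qquad z\in I(S\cup\{z\})$$

are equivalent. Hence $\theta\Pr[z\in J\setminus S]=(1-\theta)\Pr[z\in I\cap S]$. Summing over $z$ gives

$$\theta\,\mathbb E|J\setminus S|=(1-\theta)\,\mathbb E|I\cap S|.$$

Let $\mathcal B$ be the event $I=\emptyset$. We have $|J\setminus S|\ge s-Z$ and $|I\cap S|\le Z(1-\mathbf 1_{\mathcal B})$. Therefore

$$(1-\theta)\,\mathbb E[Z\mathbf 1_{\mathcal B}]\le\mathbb EZ-\theta s\le\sqrt{(s\ln m)/2},$$

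where the last step is Hoeffding's bound on an expected maximum. On the other hand, $Z\ge|F_1\cap S|$, which has mean $\theta s$ and standard deviation at most $\sqrt s/2$. So $\mathbb E[Z\mathbf 1_{\mathcal B}]\ge\theta s\Pr[\mathcal B]-\sqrt s/2$. The two estimates give the claim. ∎

**Lemma 2.** *On an undirected network, Algorithm 1 errs with probability at most*
$$O\big((\ln n/\Delta)^{(q-1)/2}\big)+ne^{-\Delta/(8q)}.$$

*Proof.* Let $L_0$ be the set of nodes of degree $\Delta$. For $c=1,\dots,q-1$, let $L_c$ consist of the nodes of $L_{c-1}$ with the most neighbors in $X_c$. These sets are nonempty, and they are visible by (4). If the nodes of $L_c$ have a common neighbor $w$, then $L_c\subseteq N(w)$, and Theorem 1(ii) applies.

Condition on $X_1,\dots,X_{c-1}$. The sets $N(v)\setminus(X_1\cup\dots\cup X_{c-1})$, for $v\in L_{c-1}$, have a common size $s_c$. Each remaining node joins $X_c$ independently with probability $1/(q-c+1)\in[1/q,1/2]$.

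Let $\mathcal B_c$ be the event that $s_c\ge\Delta/(2q)$ and $L_c$ has no common neighbor. It is determined by $X_1,\dots,X_c$. By Lemma 1, its conditional probability is $O(\sqrt{\ln n/\Delta})$. So all $q-1$ events occur with probability $O((\ln n/\Delta)^{(q-1)/2})$.

By the Chernoff bound, except with probability $ne^{-\Delta/(8q)}$, every node of $L_0$ has at least $\Delta/(2q)$ neighbors in $X_q$. In that case an error implies all the events $\mathcal B_c$. ∎

### Part IV. Undirected Broadcast with $q\ge3$

Put $k=\lceil\ln^2n\rceil$, $s=k^3$ and $h=\lceil\log_2(3ks)\rceil$. Then $(k+s)^h=n^{o(1)}$. If $(\Delta+1)(k+s)^h\ge n$, Lemma 2 gives the claim. Assume the contrary.

**Lemma 3.** *There are a radius $r\ge1$ and nodes $v_1,\dots,v_k$ such that each $B_r(v_i)$ has at least $s$ nodes outside $\bigcup_{j<i}B_r(v_j)$.*

*Proof.* Suppose not, and let $\beta_r=\max_v|B_r(v)|$. For each $r$, a greedy choice of centers stops with fewer than $k$ balls. Their union has at most $k\beta_r$ nodes, and every ball of radius $r$ has fewer than $s$ nodes outside it. Since $B_{2r}(v)=\bigcup_{w\in B_r(v)}B_r(w)$, we obtain

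$$\beta_{2r}\le(k+s)\beta_r.$$

Also $D<3ks$. Otherwise, $k$ nodes spaced $3s$ apart on a shortest path would have disjoint balls of radius $s$, each with more than $s$ nodes. Hence $n=\beta_{2^h}\le(\Delta+1)(k+s)^h$, a contradiction. ∎

Let $y$ be the indicator of $X_q$, and let $\lambda=(\mathrm{Id}+A)^ry$. By (4), $\lambda$ is constant on final classes. The value $\lambda(v)$ is a linear combination of the $y_z$ with $z\in B_r(v)$, and all its coefficients are positive.

Reveal $y$ on $B_r(v_1),B_r(v_2),\dots$ in turn. By (1), the conditional probability that $\lambda(v_i)$ repeats an earlier $\lambda(v_j)$ is $O(k/\sqrt s)=O(k^{-1/2})$. Thus there are at least $k/4$ repeats with probability at most $2^k\,O(k^{-1/2})^{k/4}=e^{-\Omega(k)}$. Since $1/q\le1/3$, more than half of the $v_i$ lie in $X_q$ with probability $e^{-\Omega(k)}$.

Outside these two events, at least $k/4$ of the sets $W_t=\{v\notin X_q:\lambda(v)=t\}$ are nonempty. These sets are disjoint and determined by $y$. Given $y$, the sizes of the visible sets $W_t\cap X_1$ are independent binomials with parameter $1/(q-1)\le1/2$.

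A binomial of this kind with at least one trial is divisible by a given prime with probability at most $1-1/(q-1)$, as one sees by conditioning on all trials but one. Therefore

$$\Pr[g\ge2]\le e^{-\Omega(k)}+(\log_2n)\Big(1-\frac1{q-1}\Big)^{k/4}=n^{-\omega(1)}.$$

This proves (b) for $q\ge3$.

### Part V. Undirected Broadcast with $q=2$

Now the same bits must both separate the nodes and supply the divisibility constraints. Regard $x$ as a vector in $\{0,1\}^V$. Put $K=\lceil n^{1/310}\rceil$ and $M=(2K)^{50}$. If $\Delta\ge K$, Lemma 2 gives error $O(n^{-1/620}\sqrt{\ln n})=O(n^{-1/700})$. Assume $\Delta+1\le K$.

Write $u\approx_xv$ if $(A^tx)(u)=(A^tx)(v)$ for all $t\ge0$. The classes of $\approx_x$ are visible by (4), and $x$ is constant on each of them. For $u\ne v$, define

$$U(u,v)=\{z:(A^t)_{uz}\ne(A^t)_{vz}\text{ for some }t\ge0\}.$$

Whether $u\approx_xv$ depends only on the bits in $U(u,v)$. The entries of $A^t$ count walks, so $U(u,v)$ contains every $z$ with $\operatorname{dist}(z,u)\ne\operatorname{dist}(z,v)$. In particular, it contains $u$ and $v$. Call distinct nodes $u,v$ *close* if $|U(u,v)|\le M$.

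**Lemma 4.** *If distinct nodes $u,v$ are not close, then $\Pr[u\approx_xv]\le K^{-637}$.*

*Proof.* Let $\mu_t=A^t(\mathbf 1_u-\mathbf 1_v)$, so that $u\approx_xv$ means $\langle\mu_t,x\rangle=0$ for all $t$. Let $U_t$ be the union of the supports of $\mu_0,\dots,\mu_t$. Put $U_{-1}=\emptyset$ and $s_t=|U_t\setminus U_{t-1}|$. Then $|U_0|=2$, and $|U_{t+1}|\le K|U_t|$ for $t\ge0$.

Reveal $x$ on $U_0,U_1,\dots$ in turn. Equation $t$ has nonzero coefficients on all $s_t$ new bits. By (2),

$$\Pr[u\approx_xv]\le\prod_t(1+s_t)^{-1/2}.$$

For $1\le j\le50$, let $\tau_j$ be the first $t$ with $|U_t|>(2K)^j$, and put $\tau_0=-1$. Then $|U_{\tau_j}|\le K(2K)^j$, so

$$\prod_{\tau_{j-1}<t\le\tau_j}(1+s_t)\ge|U_{\tau_j}|-|U_{\tau_{j-1}}|\ge\tfrac12(2K)^j\ge K^j.$$

Multiplying over $j$ gives $\prod_t(1+s_t)\ge K^{1275}$. ∎

**Lemma 5.** *Each node $w$ is close to at most $2M^2K^2$ nodes.*

*Proof.* Let $P$ be the set of nodes close to $w$, and assume that it is nonempty. Write $\delta_a=\operatorname{dist}(w,a)$. Call $(a,b)\in P^2$ *regular* if $\operatorname{dist}(a,b)=\delta_a=\delta_b$. An irregular pair has $b\in U(w,a)$ or $a\in U(w,b)$, so there are at most $2M|P|$ irregular pairs.

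For $a\in P$, choose a node $\pi(a)$ on a shortest path from $w$ to $a$, at distance $\lfloor\delta_a/2\rfloor+1$ from $w$. Let $a^*\in P$ maximize $\delta_a$. The nodes at distance less than $\delta_{a^*}/2$ from $w$ lie in $U(w,a^*)$, so there are at most $M$ of them. Every $\pi(a)$ is within distance two of one of these nodes. Thus $\pi$ takes at most $MK^2$ values.

If $\pi(a)=\pi(b)$ and $\delta_a=\delta_b=\delta$, then $\operatorname{dist}(a,b)\le2(\lceil\delta/2\rceil-1)<\delta$. So every pair with $\pi(a)=\pi(b)$ is irregular. By Cauchy–Schwarz, there are at least $|P|^2/(MK^2)$ such pairs. Hence $|P|^2/(MK^2)\le2M|P|$. ∎

Let $R(w)$ be the union of $U(w,a)$ over the nodes $a$ close to $w$. By Lemma 5, $|R(w)|\le\rho:=2M^3K^2=O(K^{152})$.

Form an auxiliary graph on $V$ by joining two nodes if some $R(w)$ contains both. Its average degree is at most $\rho(\rho-1)$. By Turán's theorem, there is a set $S$, chosen without reference to $x$, such that

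$$|S|\ge n/\rho^2=\Omega(n^{6/310}),\qquad|S\cap R(w)|\le1\ \text{ for all }w.$$

Call $x$ *tame* if any two distinct nodes related by $\approx_x$ are close. For a prime $p$, let $\mathcal T_p$ be the set of tame $x$ for which $p$ divides the size of every class of $\approx_x$.

**Lemma 6.** *Two distinct members of $\mathcal T_p$ cannot agree outside $S$.*

*Proof.* Suppose that $x,y\in\mathcal T_p$ agree outside $S$, and that $x_v\ne y_v$, so $v\in S$. Let $Y$ be the set of nodes reachable from $v$ by a chain in which consecutive nodes are related by $\approx_x$ or by $\approx_y$. We claim that $Y\cap S=\{v\}$.

Take $w\in Y\setminus\{v\}$ and a shortest chain $v=w_0,\dots,w_m=w$. Consecutive nodes are close, by tameness. Put $U^i=U(w_{i-1},w_i)$. If $m=1$, then $v,w\in U^1\subseteq R(v)$, so $w\notin S$.

Let $m\ge2$. No consecutive pair is related by both relations, since transitivity would then shorten the chain. So every $U^i$ contains a node where $x$ and $y$ differ, which is a node of $S$. Moreover, $U^i\cup U^{i+1}\subseteq R(w_i)$ contains at most one node of $S$. Since $v\in U^1$, induction gives $U^i\cap S=\{v\}$ for all $i$. As $w\in U^m$, we get $w\notin S$, which proves the claim.

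Thus $\sum_{z\in Y}x_z$ and $\sum_{z\in Y}y_z$ differ by exactly one. But $Y$ is a union of classes of $\approx_x$, and also of $\approx_y$, so $p$ divides both sums. This is a contradiction. ∎

By Lemma 6, $\Pr[x\in\mathcal T_p]\le2^{-|S|}$. If $g\ge2$ and $x$ is tame, then $x\in\mathcal T_p$ for some prime $p\mid n$. With Lemma 4,

$$\Pr[g\ge2]\le n^2K^{-637}+(\log_2n)2^{-|S|}=O(n^{-17/310}).$$

This completes the proof of Theorem 2. ∎

## Appendix C: Proof of Theorem 3

Parts I and II are quantitative forms of the covering argument of [2], [3]. In Part III, the two networks are not covers of one another.

### Part I. Unicast

Let $n=2^k$ and $D'=k$. Take the hypercube on $\mathbb Z_2^k$, with link $i$ changing coordinate $i$. For each $t\in\mathbb Z_2^k$ of Hamming weight at least three, identify $v$ with $v+t$. The quotient has no loops or parallel edges. It has $n/2$ nodes and diameter at most $k$.

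Suppose that $x_v=x_{v+t}$ for all $v$. By induction on time, every node has the same state as its image in the execution on the quotient with the induced values. Let $\mathcal E_t$ be the event that $x$ is periodic in this way and the execution on the quotient is correct. On $\mathcal E_t$, the hypercube outputs $n/2$. Moreover,

$$\Pr[\mathcal E_t]\ge(1-e(n/2))q^{-n/2},\qquad\Pr[\mathcal E_t\cap\mathcal E_{t'}]\le q^{-3n/4}\quad(t\ne t').$$

There are $n-O(k^2)$ choices of $t$, so the Bonferroni inequality proves (a).

### Part II. Undirected Broadcast

Let $n=2k+6$. The small network is a triangle $w_0w_1w_2$ with $k$ leaves attached to $w_0$. The large one is a hexagon $w_0w_1w_2w_0'w_1'w_2'$ with $k$ leaves attached to each of $w_0$ and $w_0'$. Both have diameter at most five.

The *profile* of the small network, or of one half of the large one, consists of the values of its three cycle nodes and the histogram of its leaf values. The profile determines the execution on the small network, up to permuting leaves. If both halves of the large network have the same profile, each half reproduces that execution, by induction on time.

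The profiles on which the small network is correct have total probability at least $1/2$. By Chebyshev's inequality, some set of $O(k^{(q-1)/2})$ profiles has probability at least $3/4$. Let $\mathcal R$ be the intersection of these two sets, so that $\Pr[\mathcal R]\ge1/4$. By Cauchy–Schwarz, the large network outputs $n/2$ with probability at least

$$\sum_{o\in\mathcal R}\Pr[o]^2\ge\frac1{16|\mathcal R|}=\Omega(k^{-(q-1)/2}).$$

This proves (b).

### Part III. Directed Broadcast

**The networks.** The network $G_1$ has a hub $h$, collectors $a_1,a_2,a_3$, and three groups $V_{12},V_{13},V_{23}$ of $k$ middle nodes each. The hub sends to every middle node. Each node of $V_{ij}$ sends to $a_i$ and $a_j$. Each collector sends to the hub.

The network $G_2$ has hubs $h,h'$, collectors $a_i,a_i'$ for $i=1,2,3$, and three groups $V_1,V_2,V_3$ of $2k$ middle nodes each. Hub $h$ sends to half of each group, and $h'$ sends to the other half. Each node of $V_i$ sends to $a_i$ and $a_i'$. Each $a_i$ sends to $h$, and each $a_i'$ sends to $h'$.

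The sizes are $3k+4$ and $6k+8$, and both diameters are at most five. In both networks, the hubs, middle nodes and collectors have out-degrees $3k$, $2$ and $1$, respectively.

**Indistinguishability.** Let $y_i\in\mathbb Z^q$ be the histogram of the values of the $2k$ in-neighbors of $a_i$. Let $P_1$ and $P_2$ be the laws of $y=(y_1,y_2,y_3)$ in $G_1$ and $G_2$.

Suppose that $y$ and the values of $h,a_1,a_2,a_3$ are the same in both networks. Suppose also that each primed node of $G_2$ has the value of its unprimed partner, which has probability $q^{-4}$. By induction on time, across both networks:

- all hubs share a state;
- all collectors with the same index share a state;
- all middle nodes with the same value share a state.

The hub therefore fails in at least one of the networks. Summing over the common data gives

$$e(3k+4)+q^4e(6k+8)\ge\sum_y\min\{P_1(y),P_2(y)\}.\tag{5}$$

**The overlap.** Put $s=q-1$. By Stirling's formula, the histogram of $m$ uniform values equals $z$ with probability

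$$(1+o(1))\,\kappa\,m^{-s/2}\exp\Big(-\frac q{2m}\Big\|z-\frac mq\mathbf 1\Big\|^2\Big),\qquad\kappa=q^{q/2}(2\pi)^{-s/2}.\tag{6}$$

This holds uniformly over histograms $z$ within distance $O(\sqrt m)$ of the mean. Define

$$\xi_i=\sqrt{\frac q{2k}}\Big(y_i-\frac{2k}q\mathbf 1\Big),\qquad\sigma=\sum_i\xi_i,\qquad\chi=\sum_i\|\xi_i-\sigma/3\|^2.$$

Under $P_2$, the $y_i$ are independent histograms of $2k$ values. The $\xi_i$ therefore converge to independent standard Gaussians on the $s$-dimensional hyperplane orthogonal to $\mathbf 1$.

Let $\Lambda$ be the set of $y$ for which $y_1+y_2+y_3$ has only even entries. In $G_1$, the histograms of the three groups are independent and equal to $(y_1+y_2+y_3)/2-y_i$ for $i=1,2,3$. For $y\in\Lambda$ with $\xi$ bounded and $k$ large, these vectors are valid histograms of $k$ values. We apply (6) together with the identity $\sum_i\|\sigma-2\xi_i\|^2=4\sum_i\|\xi_i\|^2-\|\sigma\|^2$, and obtain

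$$\frac{P_1(y)}{P_2(y)}=(1+o(1))\,2^{3s/2}\exp\Big(-\frac\chi2+\frac{\|\sigma\|^2}{12}\Big).$$

Since $2^{3/2}>e$, this ratio exceeds one for large $k$ whenever $\chi\le2s$.

Under the limiting Gaussian law, $\chi$ is chi-squared with $2s$ degrees of freedom, and its median is less than its mean $2s$. So for a large constant $c$, the convex region $\{\chi\le2s,\ \|\xi\|\le c\}$ has Gaussian measure at least $1/2$.

Finally, $\Lambda$ has density $2^{-s}$ among the integer triples whose three coordinate sums equal $2k$. Indeed, the total $6k$ is even, so exactly $s$ of the parity conditions are independent. Summing (6) over $\Lambda$ within the region, as a Riemann sum, shows that the right side of (5) is at least $2^{-s}/2-o(1)=2^{-q}-o(1)$. ∎
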